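\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\xref}{x_{\mathrm{ref}}}
\DeclareMathOperator{\diag}{diag}

\title{A chart-free proof of linear convergence for geodesically convex optimization in constant curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Lipschitz, geodesically convex function on a ball of radius $r$ in a $d$-dimensional hemisphere or hyperbolic space of curvature $\pm K$.
Criscitiello, Mart\'inez-Rubio and Boumal showed how to minimize it to accuracy $\epsilon$ with $O((1+r\sqrt K)\,d^2\log^2(\epsilon^{-1}))$ subgradient queries and $O(d^2)$ arithmetic operations per query.
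How much geometry does this result need?
We give a short proof from the formula for geodesics: run the classical ellipsoid method in the ambient space $\reals^{d+1}$, and compute one determinant.
The proof uses no chart, distortion estimate or restart, and it treats both signs of curvature together.
It gives the stronger bound $O(d^2(r\sqrt K+\log(2/\epsilon)))$, which was recently obtained for hyperbolic space by means of a chart.
\end{abstract}

\section{Introduction and background}

The analysis of the ellipsoid method \citep{yudin,shor} rests on three facts.
Each query gives a linear cut which keeps all better points.
Each cut shrinks the ellipsoid by a fixed factor.
Finally, an ellipsoid which still contains all nearly optimal points cannot be very small.
\citet{cmb} asked for a method with comparable guarantees on Riemannian manifolds, and gave one for spaces of constant curvature.
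This note gives a simpler proof of their result.

We use their setting.
A subset $D$ of a Riemannian manifold $\calM$ is \emph{geodesically convex} (g-convex) if any two of its points are joined by a unique minimizing geodesic, and that geodesic stays in $D$.
A function $f\colon D\to\reals$ is \emph{g-convex} if it is convex along these geodesics.
The Lipschitz property refers to the Riemannian distance $\dist$.
A \emph{query} at $x$ returns $f(x)$ and a \emph{subgradient}, that is, a tangent vector $g\in\T_x\calM$ with
\begin{equation}\label{eq:sub}
f(y)\ge f(x)+\langle g,\log_x(y)\rangle\qquad\text{for all } y\in D.
\end{equation}
Points and tangent vectors are given in the usual sphere or hyperboloid coordinates.
As for the classical method, we count exact operations on real numbers, including square roots.

\begin{theorem}\label{thm:main}
Let $K>0$, and let $\calM$ be the $d$-dimensional sphere of curvature $K$ or hyperbolic space of curvature $-K$.
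Let $D=\bar B(\xref,r)$ be a g-convex closed ball with $r>0$.
Let $f\colon D\to\reals$ be g-convex and $M$-Lipschitz, with minimum $f^*$.
For every $\epsilon\in(0,1)$, the deterministic algorithm of Section~\ref{sec:method}
\begin{enumerate}
\item[(a)] finds $x\in D$ with $f(x)-f^*\le\epsilon Mr$ using at most
\[
N=\Big\lceil 2(d+1)(d+2)\big(r\sqrt K+\log(16/\epsilon)\big)\Big\rceil
\]
queries, and
\item[(b)] computes each query with $O(d^2)$ arithmetic operations.
\end{enumerate}
\end{theorem}

Put $\zeta=r\sqrt K/\tanh(r\sqrt K)\ge\max\{1,r\sqrt K\}$.
The bound of \citet[Sec.~2]{cmb} is $O(\zeta d^2\log^2(\epsilon^{-1}))$ queries, at the same cost per query.
Since $N=O(d^2(\zeta+\log(\epsilon^{-1})))$, Theorem~\ref{thm:main} implies it.
On the sphere, $N=O(d^2\log(2/\epsilon))$ however close $D$ is to a full hemisphere.

Section~\ref{sec:method} contains the whole proof, including that of the classical ellipsoid update.
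Section~\ref{sec:compare} compares it with proofs through charts.

\smallskip\noindent
\textbf{Related work}
\citet{cmb} solve $O(\zeta\log(\epsilon^{-1}))$ subproblems on balls of radius at most $1/\sqrt K$.
They transfer each one to $\reals^d$ by a geodesic map (a chart which straightens geodesics), using distortion bounds of \citet{mr}.
We keep two of their observations: in constant curvature, Riemannian halfspaces are described by linear inequalities, and the ellipsoid method needs valid cuts rather than a convex objective.

The closest later work is that of \citet{zhang}, which we know through its description by \citet[Sec.~1]{hu}.
It uses a single Klein chart to obtain $O(d^2(r\sqrt K+\log(2/\epsilon)))$ queries at cost $O(d^2)$ each in hyperbolic space.
The hyperbolic rate in Theorem~\ref{thm:main}, and the fact that restarts can be avoided there, are therefore theirs.
\citet{ck} had obtained a logarithmic dependence on $\epsilon^{-1}$ in hyperbolic space under the stronger assumption of horospherical convexity.
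\citet{hu} treat all locally symmetric manifolds, with a more involved method which moves ellipsoids between tangent spaces and uses $O(d^4\log(2d))$ operations per query.

Our ingredients are classical.
The correspondence between g-convex sets and convex cones is standard; see \citet{fin} for its use in optimization on the sphere.
Bounding an ellipsoid from below by the determinant of a simplex inside it is familiar from linear programming \citep[Ch.~3]{gls}.
The contribution here is to combine the two, so that a determinant identity replaces the chart and its distortion analysis.

\section{An ellipsoid method in the ambient space}\label{sec:method}

Multiplying distances by $\sqrt K$ changes neither $r\sqrt K$ nor $Mr$, so assume that the curvature is $\kappa=\pm1$.
Write $(c,s)=(\cos,\sin)$ if $\kappa=1$, and $(c,s)=(\cosh,\sinh)$ if $\kappa=-1$.
On the sphere $r<\pi/2$, since a g-convex set contains no antipodal pair.
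Thus $c(r),s(r)>0$ in both cases.

Let $n=d+1$.
Write vectors of $\reals^n$ as $z=(z_0,\bar z)\in\reals\times\reals^d$, let $\|\cdot\|$ be the Euclidean norm, and set
\[
J=\diag(\kappa,1,\dots,1),\qquad \langle y,z\rangle=y^\top Jz .
\]
The standard model \citep[Ch.~I.2]{bh} is $\calM=\{x:\langle x,x\rangle=\kappa\}$, with $x_0>0$ if $\kappa=-1$.
Its tangent spaces are $\T_x\calM=\{v:\langle x,v\rangle=0\}$, its metric is $\langle\cdot,\cdot\rangle$, and its geodesics are
\begin{equation}\label{eq:geo}
\exp_x(tv)=c(t)\,x+s(t)\,v\qquad (v\in\T_x\calM,\ \langle v,v\rangle=1).
\end{equation}
We may take $\xref=e_0=(1,0,\dots,0)$.\footnote{Otherwise let $h=\xref-e_0$. The reflection $y\mapsto y-2\langle y,h\rangle h/\langle h,h\rangle$ is an isometry which exchanges the two points, and applying it costs $O(d)$ operations.}
Then
\begin{equation}\label{eq:ball}
D=\big\{(c(t),\,s(t)v):\ 0\le t\le r,\ v\in\reals^d,\ \|v\|=1\big\}.
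\end{equation}
The function $s/c$ is continuous and increasing on $[0,r]$, starting from $0$.
Hence every $z$ with $c(r)\|\bar z\|<s(r)z_0$ is a positive multiple of an interior point of $D$, namely $z/\sqrt{\kappa\langle z,z\rangle}$.

\smallskip\noindent
\textbf{The algorithm}
Maintain an ellipsoid $E(z,A)=\{y\in\reals^n:\|A^{-1}(y-z)\|\le1\}$, starting from
\[
z=0,\qquad A=2e^r\diag(1,r,\dots,r).
\]
This ellipsoid contains the origin.
It also contains $D$, because $|c(t)|\le e^r$ and $|s(t)|\le re^r$ on $[0,r]$.
Repeat the following two steps $N$ times, then return the best point queried.
\begin{enumerate}
\item \emph{Choose a cut $a\neq0$.}
\begin{enumerate}
\item[(i)] If $c(r)\|\bar z\|<s(r)z_0$, query $x=z/\sqrt{\kappa\langle z,z\rangle}$ to get a subgradient $g$.
If $g=0$, stop and return $x$, which is optimal by~\eqref{eq:sub}.
Otherwise set $a=Jg$.
\item[(ii)] If not, query $x=\xref$ and set $a=(-s(r),\,c(r)w)$, where $w\in\reals^d$ is a unit vector with $\bar z=\|\bar z\|w$.\footnote{This query only serves to make iterations and queries correspond one to one. The cut does not use it.}
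\end{enumerate}
\item \emph{Update the ellipsoid.} With $u=A^\top a/\|A^\top a\|$, replace $(z,A)$ by
\[
z^+=z-\frac{Au}{n+1},\qquad A^+=AS,\qquad\text{where } S=\frac{n}{n+1}\,uu^\top+\frac{n}{\sqrt{n^2-1}}\,(I-uu^\top).
\]
\end{enumerate}
The constants $c(r)$, $s(r)$, $e^r$ and $N$ are fixed in advance.
Step~1 costs $O(d)$ operations.
Step~2 costs $O(d^2)$, since $A^+$ is a multiple of $A$ plus a multiple of $(Au)u^\top$.
This proves Theorem~\ref{thm:main}(b).

\smallskip\noindent
\textbf{Why it works}
We check the three facts from the introduction, in order.

\begin{lemma}\label{lem:cut}
In Step~1, the halfspace $H=\{y:a^\top y\le a^\top z\}$ contains the origin and every $y\in D$ with $f(y)<f(x)$.
\end{lemma}

\begin{proof}
It suffices to show that $a^\top z\ge0$, and that $a^\top y\le0$ for each such $y$.

In case (i), $a^\top z=\langle g,z\rangle=0$, because $z$ is a multiple of $x$.
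Write $\log_x(y)=tv$ with $t=\dist(x,y)>0$, and note that $s(t)\ge0$.
Then \eqref{eq:sub} gives $\langle g,v\rangle<0$, and \eqref{eq:geo} gives $a^\top y=\langle g,y\rangle=s(t)\langle g,v\rangle\le0$.

In case (ii), $a^\top z=c(r)\|\bar z\|-s(r)z_0\ge0$.
For $y$ as in \eqref{eq:ball}, we have $a^\top y\le c(r)s(t)-s(r)c(t)=s(t-r)\le0$.
\end{proof}

\begin{lemma}[classical]\label{lem:step}
In Step~2, $E(z,A)\cap H\subseteq E(z^+,A^+)$ and $0<\det S\le e^{-1/(2(n+1))}$.
\end{lemma}

\begin{proof}
A point of $E(z,A)\cap H$ has the form $y=z+A\xi$, with $\|\xi\|\le1$ and $\tau=u^\top\xi\in[-1,0]$.
The vector $(A^+)^{-1}(y-z^+)=S^{-1}(\xi+\frac{u}{n+1})$ has squared norm
\[
\frac{((n+1)\tau+1)^2+(n^2-1)(\|\xi\|^2-\tau^2)}{n^2}\le1+\frac{2(n+1)}{n^2}\,\tau(1+\tau)\le1 .
\]
Moreover, the inequality $1+t\le e^t$ gives
\[
\det S=\Big(1-\frac1{n+1}\Big)\Big(1+\frac1{n^2-1}\Big)^{(n-1)/2}\le e^{-\frac1{n+1}+\frac1{2(n+1)}}.\qedhere
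\]
\end{proof}

For the third fact, we exhibit $n$ nearly optimal points whose determinant is known exactly.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $x^*$ be a minimizer and let $\delta=\epsilon r/2$.
Let $p$ lie a fraction $\epsilon/2$ of the way along the geodesic from $x^*$ to $\xref$, so that $\dist(p,x^*)\le\delta$ and $\dist(p,\xref)\le r-\delta$.
Choose an orthonormal basis $v_1,\dots,v_d$ of $\T_p\calM$, and form the $n\times n$ matrices
\[
F=[\,p,\ v_1,\ \dots,\ v_d\,],\qquad Y=[\,p,\ \exp_p(\delta v_1),\ \dots,\ \exp_p(\delta v_d)\,].
\]
By the triangle inequality, each column $y$ of $Y$ lies in $D$ and within distance $2\delta$ of $x^*$.
Hence $f(y)\le f^*+\epsilon Mr$.
Orthonormality says that $F^\top JF=J$, so $|\det F|=1$.
By \eqref{eq:geo}, subtracting $c(\delta)p$ from the last $d$ columns of $Y$ leaves the vectors $s(\delta)v_i$.
Therefore
\begin{equation}\label{eq:det}
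|\det Y|=s(\delta)^d\ge(\delta/2)^d=(\epsilon r/4)^d,
\end{equation}
where on the sphere we used $\delta<\pi/4$.

Suppose that every query has value greater than $f^*+\epsilon Mr$.
Then the algorithm runs for all $N$ iterations.
By Lemmas~\ref{lem:cut} and~\ref{lem:step}, the final ellipsoid $E(z,A)$ still contains the origin and each column $y$ of $Y$.
Consequently
\[
\|A^{-1}y\|\le\|A^{-1}(y-z)\|+\|A^{-1}z\|\le2 .
\]
The absolute value of a determinant is at most the product of the column norms (Hadamard's inequality), so $|\det(A^{-1}Y)|\le2^n$.
With \eqref{eq:det} and Lemma~\ref{lem:step}, this gives
\[
(\epsilon r/4)^d\le|\det Y|\le2^n\det A\le 2^n\,(2e^r)^n\,r^d\,e^{-N/(2(n+1))}.
\]
Thus $e^{N/(2(n+1))}\le(4e^r)^n(4/\epsilon)^d<(16e^r/\epsilon)^n$.
That is, $N<2n(n+1)(r+\log(16/\epsilon))$, contrary to the definition of $N$.
\end{proof}

\section{Other approaches and remaining obstacles}\label{sec:compare}

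\noindent
\textbf{Ellipsoids in a chart}
The Klein and gnomonic charts project $D$ from the origin onto the hyperplane $z_0=1$.
This preserves halfspaces, but the size of the image of a small ball depends on where the ball lies.
A proof in the chart has to control that dependence.
\citet{cmb} do so by working on small balls.
They then need a convergence theorem for the outer loop, a distortion bound for the chart, and a volume bound for the intersection of two balls.

A single chart removes the outer loop, but leaves a different task for each sign of the curvature.
In hyperbolic space one must still estimate the distortion: the inverse Klein chart stretches lengths in $D$ by up to $\cosh^2r$.
On the sphere the image of $D$ has radius $\tan r$, which is unbounded as $r\to\pi/2$.
A bound uniform in $r$ then needs a further step, such as first shrinking $D$.

Neither task arises if one does not project.
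The ball $D$ is bounded in $\reals^{d+1}$, and the identity $|\det Y|=s(\delta)^d$ holds wherever $p$ lies.
No function is pulled back, and the Lipschitz assumption is used once, on $\calM$ itself.
The price is one extra dimension, which affects only constants.

\smallskip\noindent
\textbf{Variable curvature}
\citet[Sec.~3]{cmb} point out that $\calM$ seems to have too few self-maps preserving both halfspaces and volume to generate a useful family of ellipsoids.
The method above avoids this obstacle because its affine maps act on $\reals^{d+1}$ and need not preserve $\calM$.
It does rely on~\eqref{eq:geo}, which places every geodesic in a plane through the origin and is special to constant curvature.
We make no claim about their open question for general manifolds.

\begin{thebibliography}{10}

\bibitem[Bridson and Haefliger(1999)]{bh}
M.~R. Bridson and A.~Haefliger.
\emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

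\bibitem[Criscitiello and Kim(2025)]{ck}
C.~Criscitiello and J.~Kim.
Horospherically convex optimization on Hadamard manifolds, Part I: Analysis and algorithms. arXiv:2505.16970, 2025.

\bibitem[Criscitiello et~al.(2023)]{cmb}
C.~Criscitiello, D.~Mart\'inez-Rubio, and N.~Boumal.
Open problem: Polynomial linearly-convergent method for geodesically convex optimization?
In \emph{Conference on Learning Theory}, PMLR 195:5950--5956, 2023. arXiv:2307.12743.

\bibitem[Ferreira et~al.(2014)]{fin}
O.~P. Ferreira, A.~N. Iusem, and S.~Z. N\'emeth.
Concepts and techniques of optimization on the sphere. \emph{TOP}, 22, 2014.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hu and Simchi-Levi(2026)]{hu}
H.~Hu and D.~Simchi-Levi.
A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. arXiv:2612.25727, 2026.

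\bibitem[Mart\'inez-Rubio(2022)]{mr}
D.~Mart\'inez-Rubio.
Global Riemannian acceleration in hyperbolic and spherical spaces.
In \emph{Algorithmic Learning Theory}, PMLR 167:768--826, 2022.

\bibitem[Shor(1977)]{shor}
N.~Z. Shor.
Cut-off method with space extension in convex programming problems. \emph{Cybernetics}, 13, 1977.

\bibitem[Yudin and Nemirovski(1976)]{yudin}
D.~B. Yudin and A.~S. Nemirovski.
Informational complexity and efficient methods for the solution of convex extremal problems.
\emph{Ekonomika i Matematicheskie Metody}, 12, 1976.

\bibitem[Zhang et~al.(2026)]{zhang}
Zhang et~al.
Work on a single-Klein-chart method in hyperbolic space, 2026. Cited as described in \citet[Sec.~1]{hu}.

\end{thebibliography}

\end{document}
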